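# Target-Independent Error Bounds for Bearing-Only Formation Control with Exogenous Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the gradient bearing-only law holds its desired bearings when the guarantee may not depend on the target formation. We consider single integrators on a connected undirected network in $\mathbb R^d$, $d\ge2$, with fixed leaders and time-varying disturbances of norm at most $\mathcal F$. Neighboring agents are assumed not to collide. With $n_f$ followers, the ultimate bearing error is $O(\mathcal F^{1/2^{n_f}})$ uniformly over all targets, without rigidity, localizability, or a threshold on $\mathcal F$. With two or more leaders this exponent is optimal, even for the complete graph. With $n\ge3$ agents and at most one leader, the optimal exponent over all graphs is $1/2^{\lfloor (n-1)/2\rfloor}$. The lower bounds use constant disturbances and targets that depend on $\mathcal F$.

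**Index Terms.** Formation control, bearing measurements, robustness, error bounds, convex gradient systems.

## I. Introduction

Bearing-only formation control steers a group of agents using only the directions in which they see their neighbors. Its analysis usually starts from bearing rigidity [2] or bearing localizability [3], which describe when the bearings determine the formation. A basic controller is the gradient law of [4], [5], in which each follower moves along the sum of its bearing errors.

Bae, Kwon, Lim, and Ahn [1] studied this law under time-varying disturbances of norm at most $\mathcal F$. Let $p^*$ be a localizable target, $\bar H$ the incidence matrix acting on positions, and $\lambda>0$ the smallest eigenvalue of the follower block of the bearing Laplacian. Assuming that neighbors do not collide, they obtained the ultimate position error bound
$$
\frac{2\|p^*\|\|\bar H\|\mathcal F}{\lambda-2\|\bar H\|\mathcal F}\qquad\text{for}\quad \mathcal F<\frac{\lambda}{2\|\bar H\|},\tag{1}
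$$
and proposed its parameters as design criteria. For a leaderless range-weighted law, they stated a local bearing error bound in terms of eigenvalues along the unknown trajectory. Later work changes the controller to reject disturbances [6]–[8], or to acquire a rigidity margin near singular configurations [9].

However, (1) gives no information as $\lambda\to0$. Some dependence on the target is unavoidable for positions, since position errors scale with the formation. The control objective in [1, Problem 1] concerns bearings, for which this obstruction is absent. We therefore ask whether the target can be removed from the guarantee altogether, and at what cost. To our knowledge, no target-independent bound was previously known for this law.

The contributions are as follows, all under the collision assumption of [1].

1. The control input is ultimately at most a constant times $\mathcal F$, with a constant that depends only on the state dimension. This follows from an estimate for general convex gradient systems.
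2. Every bearing error is ultimately at most $2^{4d+2}m\mathcal F^{1/2^{n_f}}$, where $m$ is the number of edges. With at most one leader, the exponent improves to $1/2^{\lfloor(n-1)/2\rfloor}$. We also give an exponent that depends on the graph.
3. Both worst-case exponents are attained. For a two-leader fan, the worst-case error is at least $\mathcal F^{1/2^{n_f}}$ for all $0<\mathcal F\le1$. Adding edges to this graph does not improve the exponent.

The proofs have two precedents outside formation control. Dimension-dependent bounds for convex descent curves go back to Manselli and Pucci [10], who bounded their length. We bound the gradient along a disturbed curve, using a variant of Rankin's packing bound [11]. Exponents $2^{-s}$ and examples based on repeated squaring are known for convex quadratic and semidefinite systems [12], [13]. Those results concern a fixed system. Here the bound must be uniform over targets, and the examples must be realized by two configurations of one graph.

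Section II fixes notation. Section III proves the upper bounds and Section IV the lower bounds. Section V gives numerical values, and Section VI concludes.

## II. Preliminaries

### A. Basic graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n_l\ge0$ leaders, $n_f\ge1$ followers, and $n=n_l+n_f$ nodes. Edges between leaders play no role and are discarded. Let $m\ge1$ be the number of remaining edges. Merging all leaders into one node gives a multigraph $\bar{\mathcal G}$, which we assume to be connected. If $n_l\le1$, then $\bar{\mathcal G}=\mathcal G$. Connectivity gives $\sqrt{n_f}\le 2m$.

Two disjoint node sets are *adjacent* if an edge joins them.

**Definition 1.** A *cascade of depth* $s\ge1$ is a sequence $W_0,\dots,W_s$ of disjoint, nonempty, connected node sets of $\bar{\mathcal G}$ such that

(a) $W_j$ is adjacent to $W_{j-1}$ for $j\ge1$;

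(b) $W_j$ is adjacent to one of $W_0,\dots,W_{j-2}$ for $j\ge2$.

The cascade is *anchored* if $W_0$ consists of the merged leader node and $W_1$ is adjacent in $\mathcal G$ to two distinct leaders. We write $h(\mathcal G)$ for the largest depth of any cascade.

Clearly $1\le h(\mathcal G)\le n_f$.

### B. Background knowledge

Fix $d\ge2$. A configuration $p\in\mathbb R^{dn}$ is *regular* if neighbors occupy distinct points. For an edge $k$ oriented from $i$ to $j$, put $z_k=p_j-p_i$ and $g_k=g_{ij}=z_k/\|z_k\|$. We write $z=\bar Hp$, and $\bar H_f$ denotes the follower columns of $\bar H$.

A *target* is any regular configuration $p^*$. Its edge vectors and bearings are $z_k^*$ and $g_k^*$. Define
$$
e_k=g_k-g_k^*,\qquad \|e\|_{\max}=\max_k\|e_k\|,\qquad y=\bar H_f^Te .
$$
Thus $y_j$ is the sum of the errors on the edges at follower $j$, each oriented toward $j$.

For all $a,b\ge0$, expansion gives
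$$
(ag_k-bg_k^*)^Te_k=\tfrac12(a+b)\|e_k\|^2.\tag{2}
$$
With the leaders fixed, the potential of [4], [5] is
$$
\Phi=\sum_k\big(\|z_k\|-g_k^{*T}z_k\big)=\tfrac12\sum_k\|z_k\|\|e_k\|^2 .
$$
It is nonnegative and convex in the follower positions $p_f$. At regular configurations it is smooth, with gradient $y$.

**Lemma 1** (Poincaré–Miranda [14]). Let $\psi$ be a continuous map from a box $\prod_{j=1}^r[a_j^-,a_j^+]$ to $\mathbb R^r$. Suppose that, for each $j$, we have $\psi_j\le0$ on the face $a_j=a_j^-$ and $\psi_j\ge0$ on the face $a_j=a_j^+$. Then $\psi$ has a zero.

## III. Bearing-Only Formation Control with Exogenous Disturbances

### A. Problem statement

The leaders remain at their target positions. The followers obey
$$
\dot p_i=u_i+f_i(t),\qquad u_i=\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*),\tag{3}
$$
where $\mathcal N_i$ is the set of neighbors of $i$. Equivalently, $\dot p_f=-y+f$. Solutions are locally absolutely continuous on $[0,\infty)$.

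**Assumption 1.** The disturbance is measurable and $\|f(t)\|\le\mathcal F$, where $\mathcal F>0$.

**Assumption 2.** The configuration $p(t)$ is regular for every $t\ge0$.

No uniform lower bound on distances is assumed, and $\mathcal F$ need not be small.

**Problem 1.** Determine the order, as $\mathcal F\to0$, of
$$
E_{\mathcal G}(\mathcal F)=\sup\ \limsup_{t\to\infty}\|e(t)\|_{\max}.
$$
The supremum is over all targets, disturbances, and solutions of (3) that satisfy Assumptions 1–2.

### B. Analysis of the control input

The norm of the gradient need not decrease when it exceeds $\mathcal F$. The next lemma shows that its growth is nevertheless limited. Each increase by a fixed factor produces a new direction, and only boundedly many of these directions fit in the state space.

**Lemma 2.** Let $\Phi:\mathbb R^D\to\mathbb R$ be convex, and let $x:[0,T]\to\mathbb R^D$ be absolutely continuous. Suppose that $\Phi$ is continuously differentiable near the image of $x$, and put $y=\nabla\Phi(x)$. If $\mathcal F>0$, $\|\dot x+y\|\le\mathcal F$ almost everywhere, and $\|y(0)\|\le2\mathcal F$, then
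$$
\|y(T)\|\le4^{4D+1}\mathcal F .
$$

*Proof.* Suppose that $\|y(T)\|>4^M\mathcal F$ for an integer $M\ge1$. We show that $M\le4D$. Translate so that $x(T)=0$ and $\Phi(0)=0$.

For $1\le j\le M$, put $s_j=4^j\mathcal F$ and $\sigma_j=(s_j^2-\mathcal F^2)^{1/2}$. Let $t_j$ be the last time at which $\|y\|=s_j$. Then $t_1<\dots<t_M<T$, and $\|y\|\ge s_j$ on $[t_j,T]$. Write $x_j,y_j,\Phi_j$ for the values at $t_j$.

On $[t_j,T]$, expanding $\|\dot x+y\|^2\le\mathcal F^2$ gives
$$
-\dot\Phi=-y^T\dot x\ge\tfrac12\big(\sigma_j^2+\|\dot x\|^2\big)\ge\sigma_j\|\dot x\| .
$$
Hence $\Phi_1>\dots>\Phi_M>0$, and so $x_j\ne0$. Integration and convexity give
$$
\sigma_j\|x_j\|\le\Phi_j\le y_j^Tx_j\le s_j\|x_j\|.\tag{4}
$$
For $\hat x_j=x_j/\|x_j\|$, it follows that
$$
\|\hat x_j-y_j/s_j\|^2\le2(1-\sigma_j/s_j)\le2\mathcal F^2/s_j^2.\tag{5}
$$

Let $i<j$. By convexity, (4), and $\Phi_j\le\Phi_i$,
$$
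y_j^Tx_i\le\Phi_i+y_j^Tx_j-\Phi_j
\le\Phi_i+\Big(\frac{s_j}{\sigma_j}-1\Big)\Phi_j
\le\frac{s_j}{\sigma_j}\,s_i\|x_i\| .
$$
Combine this with (5), and use $s_j/\sigma_j<1.01$ and $\mathcal F\le s_i/4$. We obtain
$$
\hat x_i^T\hat x_j\le\frac{s_i}{\sigma_j}+\frac{\sqrt2\,\mathcal F}{s_j}\le\tfrac32\,4^{i-j}.\tag{6}
$$

Write the Gram matrix of the $\hat x_j$ as $\Gamma=I+P-N$, where $P$ and $N$ are the entrywise positive and negative parts of $\Gamma-I$. By (6), every row sum of $P$ is at most $1$, so $\|P\|\le1$. Since $\Gamma\succeq0$, we have $N\preceq2I$. The matrix $N$ is symmetric and entrywise nonnegative, so the Perron–Frobenius theorem gives $\|N\|\le2$. Therefore $\|\Gamma\|\le4$, and
$$
M=\operatorname{tr}\Gamma\le4\operatorname{rank}\Gamma\le4D.\qquad\blacksquare
$$

For system (3), define
$$
K=4^{4dn_f+1},\qquad T_0=\frac{\Phi(p(0))}{2\mathcal F^2}.
$$

**Theorem 1.** Under Assumptions 1–2, for every target, the control input in (3) satisfies $\|u(t)\|\le K\mathcal F$ for all $t\ge T_0$.

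*Proof.* Whenever $\|y\|>2\mathcal F$, we have $\dot\Phi\le-\|y\|(\|y\|-\mathcal F)<-2\mathcal F^2$. Since $\Phi\ge0$, there is a time $t_0\le T_0$ with $\|y(t_0)\|\le2\mathcal F$. This includes the case $T_0=0$, in which $y(0)=0$. Apply Lemma 2 on $[t_0,t]$ with $D=dn_f$, and recall that $u=-y$. $\blacksquare$

It remains to bound $e$ in terms of $y$ at a single regular configuration. Put $\varepsilon_k=\|e_k\|$ and $\eta=\sqrt{n_f}\,\|y\|$. Let $\mathcal T$ be a maximum spanning tree of $\bar{\mathcal G}$ for the weights $\varepsilon_k$. For $k\notin\mathcal T$, let $C_k\subseteq\mathcal T$ be the tree path between the ends of $k$. Maximality gives
$$
\varepsilon_k\le\varepsilon_l\qquad\text{for all } l\in C_k.\tag{7}
$$
In particular, the largest error occurs on a tree edge. For $l\in S\subseteq\mathcal T$, define
$$
b_l(S)=\eta+\sum_{k\notin\mathcal T:\ l\in C_k,\ C_k\not\subseteq S}\varepsilon_k .
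$$
Including $\eta$, this expression has at most $m$ terms.

**Lemma 3.** Let $\delta_k=z_k-\gamma z_k^*$, where $\gamma=1$ if $n_l\ge2$ and $\gamma>0$ is arbitrary otherwise. For every nonempty $S\subseteq\mathcal T$,
$$
\sum_{l\in S}\big(\delta_l^Te_l-b_l(S)\|\delta_l\|\big)\le0.\tag{8}
$$
In particular, some $l\in S$ satisfies $\varepsilon_l^2\le2b_l(S)$.

*Proof.* The function $i\mapsto p_i-\gamma p_i^*$ is well defined on $\bar{\mathcal G}$. Hence $\delta_k=\sum_{l\in C_k}\chi_{kl}\delta_l$, where the signs $\chi_{kl}=\pm1$ record the orientations along $C_k$.

For $l\in\mathcal T$, sum the $y_i$ over a component of $\mathcal T-l$ that contains no leader. Internal edges cancel, and we get
$$
\Big\|e_l+\sum_{k:\ l\in C_k}\chi_{kl}e_k\Big\|\le\eta .
$$
Take the inner product of this vector with $\delta_l$ and sum over $l\in S$. An edge $k$ with $C_k\subseteq S$ contributes $\delta_k^Te_k$, which is nonnegative by (2). Drop these contributions, and bound those of the other non-tree edges by the Cauchy–Schwarz inequality. This proves (8).

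Finally, put $\omega_l=\|z_l\|+\gamma\|z_l^*\|>0$. By (2) and $\|\delta_l\|\le\omega_l$, the term of (8) indexed by $l$ is at least
$$
\omega_l\big(\tfrac12\varepsilon_l^2-b_l(S)\big).\tag{9}
$$
These numbers cannot all be positive. $\blacksquare$

### C. Stability analysis for systems with at most one leader

In this case the target can be rescaled, and the free parameter $\gamma$ lets us pass two tree edges with one square root.

**Theorem 2.** Let $n_l\le1$ and $\nu=\lfloor(n-1)/2\rfloor$. Under Assumptions 1–2, for every target,
$$
\|e(t)\|_{\max}\le2m^3(K\mathcal F)^{1/2^{\nu}}\qquad\text{for all }t\ge T_0 .
$$

*Proof.* By Theorem 1, it suffices to prove $\|e\|_{\max}\le2m^3\|y\|^{1/2^\nu}$. Since $\|e\|_{\max}\le2$, we may assume $\|y\|\le1$. Then $\eta\le2m$.

Number the tree edges so that $\varepsilon_1\ge\dots\ge\varepsilon_{n-1}$. Put $x_r=\max\{\varepsilon_r,\eta\}$ for $r<n$, and $x_n=\eta$. For $S_r=\{1,\dots,r\}$, (7) gives $b_l(S_r)\le mx_{r+1}$.

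Apply (8) to $S_r$ with $\gamma=\|z_r\|/\|z_r^*\|$. Then $\delta_r=\|z_r\|e_r$, and the term indexed by $r$ equals
$$
\|z_r\|\,\varepsilon_r\big(\varepsilon_r-b_r(S_r)\big).
$$
If $\varepsilon_r>mx_{r+1}$, this term is positive, so another term must be negative. This is impossible for $r=1$, which proves $x_1\le mx_2$. For $r\ge2$, (9) then gives $\varepsilon_{r-1}^2\le2mx_{r+1}$.

If instead $r\ge2$ and $\varepsilon_r\le mx_{r+1}$, Lemma 3 applied to $S_{r-1}$ gives $\varepsilon_{r-1}^2\le2mx_r\le2m^2x_{r+1}$.

Also $\eta^2\le2m^2x_{r+1}$. In all cases, therefore,
$$
\Big(\frac{x_{r-1}}{2m^2}\Big)^2\le\frac{x_{r+1}}{2m^2},\qquad 2\le r\le n-1 .
$$
Starting from $x_n/(2m^2)\le\|y\|$, we obtain $x_{n-2\nu}\le2m^2\|y\|^{1/2^\nu}$. The index $n-2\nu$ is $1$ or $2$, and $x_1\le mx_2$. $\blacksquare$

**Remark 1.** The range-weighted leaderless law in [1] has no such bound over all initial conditions. Its input tends to zero when any regular configuration is dilated. An arbitrarily small constant disturbance can therefore hold a sufficiently large copy of that configuration at rest.

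### D. Stability analysis for leader-fixed follower systems

The next result holds for any number of leaders.

**Theorem 3.** Under Assumptions 1–2, for every target and all $t\ge T_0$,
$$
\|e(t)\|_{\max}\le2m(K\mathcal F)^{1/2^{h(\mathcal G)}}\tag{10}
$$
and
$$
\|e(t)\|_{\max}\le2^{4d+2}\,m\,\mathcal F^{1/2^{n_f}}.\tag{11}
$$

*Proof.* Start with $S=\{l_1\}$, where $l_1$ is a tree edge of largest error. By Lemma 3, some $l\in S$ satisfies one of the following:

(i) $\varepsilon_l^2\le2m\eta$;

(ii) $\varepsilon_l^2\le2m\varepsilon_k$ for a non-tree edge $k$ with $l\in C_k$ and $C_k\not\subseteq S$.

If (i) holds, stop. Otherwise replace $S$ by $S\cup C_k$, give each newly added edge the *parent* $l$ and the *label* $k$, and repeat. By (7), each new edge $l'$ satisfies $\varepsilon_l^2\le2m\varepsilon_{l'}$.

The set $S$ grows at each step, so the process stops at an edge $l_s$ satisfying (i). Let $l_1,\dots,l_s$ be its line of ancestors, starting from $l_1$. The inequalities along this line give
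$$
\Big(\frac{\|e\|_{\max}}{2m}\Big)^{2^s}\le\frac{\eta}{2m}\le\|y\|.\tag{12}
$$

We next show that $s\le h(\mathcal G)$. For $j\ge2$, let $k_j$ be the label of $l_j$. The path $C_{k_j}$ contains $l_{j-1}$ and $l_j$. It contains no $l_i$ with $i>j$, because the whole path was in $S$ before $l_i$ was added.

Deleting $l_1,\dots,l_s$ splits $\mathcal T$ into $s+1$ connected node sets. Contract each set to a point. We name these points inductively so that $l_1,\dots,l_j$ form a tree on $W_0,\dots,W_j$, in which $W_j$ is a leaf attached by $l_j$.

Let $W_0,W_1$ be the ends of $l_1$. For $j\ge2$, the contracted path $C_{k_j}$ uses $l_j$, uses $l_{j-1}$, and otherwise uses only earlier edges. Hence $l_j$ joins the earlier tree to a new point $W_j$, which is an end of this path. The rest of the path lies in the earlier tree and contains $l_{j-1}$. Its two ends are therefore the leaf $W_{j-1}$ and some $W_i$ with $i\le j-2$. The edges $l_j$ and $k_j$ join $W_j$ to these two ends. Thus $W_0,\dots,W_s$ is a cascade.

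For $\|y\|\le1$, (12) now gives $\|e\|_{\max}\le2m\|y\|^{1/2^r}$ for every $r\ge h(\mathcal G)$. For $\|y\|>1$ this inequality is trivial. Apply Theorem 1. The choice $r=h(\mathcal G)$ gives (10). The choice $r=n_f$ gives (11), because $K^{1/2^{n_f}}\le2^{4d+1}$. $\blacksquare$

**Remark 2.** A formation that starts with the desired bearings has $T_0=0$, so Theorems 2–3 hold for all time. If $f=0$, Theorem 3 applies with every $\mathcal F>0$ and gives $e(t)\to0$.

## IV. Lower Bounds on the Bearing Formation Error

### A. Reduction to pairs of configurations

Call a pair $(g,g^*)$ *attainable* if it is a limit of the bearing vectors of pairs of regular configurations $(\bar p,p^*)$ that agree on the leaders. We define $e$ and $y$ for such a pair as before.

**Lemma 4.** If an attainable pair has $\|y\|<\mathcal F$, then $E_{\mathcal G}(\mathcal F)\ge\|e\|_{\max}$. This remains true when the disturbances are restricted to be constant and the targets are restricted to any dense set.

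*Proof.* Choose an approximating pair $(\bar p,p^*)$, with bearings $(\bar g,g^*)$, such that $\|\bar H_f^T(\bar g-g^*)\|<\mathcal F$. By continuity, we may move $p^*$ into the dense set, moving the leaders of $\bar p$ with it. The constant disturbance $f=\bar H_f^T(\bar g-g^*)$ makes $\bar p$ an equilibrium of (3). Its error is arbitrarily close to that of the limiting pair. $\blacksquare$

**Remark 3.** Under this disturbance, (3) is exactly the undisturbed system with target $\bar p$. By Remark 2, the bearings of *every* solution satisfying Assumption 2 converge to $\bar g$. Moreover, localizability and infinitesimal bearing rigidity are maximal-rank conditions, which hold on a dense set of targets if they hold for one. The targets below can thus be taken localizable, or rigid, whenever the graph admits such a target.

All constructions lie in a plane of $\mathbb R^d$, which we identify with $\mathbb C$. The imaginary unit is $\iota$.

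### B. Lower bounds for fan formations

A *fan* consists of a path and a hub joined to every node of the path. Fans are Laman graphs, and so are generically bearing rigid [15]. In the following construction, each follower balances errors of size $\epsilon$ against an error of size $\epsilon^2$ on the next edge.

**Theorem 4.** Let $0<\mathcal F\le1$.

(a) For a fan whose two leaders are the hub and one end of the path,
$$E_{\mathcal G}(\mathcal F)\ge\mathcal F^{1/2^{n_f}}.$$

(b) For a fan with $n\ge3$ nodes and at most one leader,
$$E_{\mathcal G}(\mathcal F)\ge(\mathcal F/3)^{1/2^{\nu}},\qquad \nu=\lfloor(n-1)/2\rfloor .$$

*Proof.* Fix $0<\epsilon<1$ and $s\ge1$. Put $\epsilon_j=\epsilon^{2^{j-1}}$, and define $\beta_j\in(0,\pi/3)$ by $2\sin(\beta_j/2)=\epsilon_j$. Define unit vectors by $v_1=1$ and
$$
v_{j+1}=\iota\exp(-\iota\beta_{j+1}/2)\,v_j,\qquad
w_j=\exp(\iota\beta_j)v_j,\qquad w_j'=\exp(-\iota\beta_j)v_j .
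$$
Direct calculation gives
$$
(v_j-w_j)+(v_j-w_j')=\epsilon_j^2v_j=v_{j+1}-w_{j+1}.\tag{13}
$$

Relative to $v_j$, the arguments of $w_j'$, $w_{j+1}'$, and $w_{j+1}$ are
$$
-\beta_j\ <\ \frac\pi2-\frac{3\beta_{j+1}}2\ <\ \frac\pi2+\frac{\beta_{j+1}}2 .
$$
They span less than $\pi$, so $w_{j+1}'$ is a positive combination of $w_j'$ and $w_{j+1}$. Start from $q_0=w_1'-w_1$ and $q_1=w_1'$. We can then choose $q_2,\dots,q_s$ successively so that, for every $j\ge1$, the vector $q_j$ has direction $w_j'$ and $q_j-q_{j-1}$ has direction $w_j$.

(a) Take $s=n_f$. Put the hub at the origin and the other leader at $q_0$. For the $j$th follower along the path, put
$$
p_j^*=q_j,\qquad \bar p_j=R^jv_j ,
$$
and let $R\to\infty$. In $\bar p$, the bearings toward $j$ from the hub and from its predecessor both tend to $v_j$. Their target values are $w_j'$ and $w_j$.

By (13), the limiting pair has $y_j=0$ for $j<s$ and $\|y_s\|=\epsilon^{2^s}$. Its largest error is $\epsilon$. Apply Lemma 4 and let $\epsilon$ increase to $\mathcal F^{1/2^s}$.

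(b) Take $s=\nu$, and first suppose that $n=2s+1$ and $n_l=0$. Label the path $b_s,\dots,b_1,a_1,\dots,a_s$. Let $\rho$ be the linear reflection that exchanges $v_1$ and $-w_1$. Put the hub at the origin, and set
$$
p_{a_j}^*=q_j,\quad \bar p_{a_j}=R^jv_j,\qquad
p_{b_j}^*=R^j\rho v_j,\quad \bar p_{b_j}=\rho q_j .
$$
As $R\to\infty$, the bearing from $b_1$ to $a_1$ tends to $v_1$ in $\bar p$ and to $-\rho v_1=w_1$ in $p^*$. Thus every edge at a node $a_j$ has the same limiting error as in (a).

Exchanging $a_j$ with $b_j$ applies $\rho$ and exchanges the two configurations. Hence $y_{b_j}=-\rho y_{a_j}$. Only $a_s$, $b_s$, and the hub can have nonzero $y_i$. Since $\sum_iy_i=0$, we obtain $\|y\|\le\sqrt6\,\epsilon^{2^s}$.

If $n$ is even, append one node to the path, at $R^{s+1}$ in both configurations. Its two edges have zero limiting error. If there is a leader, translate $\bar p$ so that the configurations agree there. This only removes one block of $y$. Lemma 4 with $\epsilon=(\mathcal F/3)^{1/2^s}$ completes the proof. $\blacksquare$

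### C. Lower bounds for general leader-fixed follower networks

An additional edge carries its own error, which disturbs the exact balance (13). The next proof restores the balance by adjusting the ratios between consecutive scales of the target.

**Theorem 5.** If $\mathcal G$ has an anchored cascade of depth $s$, then there is $c_{\mathcal G}>0$ such that
$$
E_{\mathcal G}(\mathcal F)\ge c_{\mathcal G}\,\mathcal F^{1/2^s}
$$
for all sufficiently small $\mathcal F>0$.

*Proof.* *Step 1: contraction.* The sets $W_1,\dots,W_s$ lie in one component of the subgraph induced by the followers. Enlarge them, keeping them disjoint and connected, until they cover this component. Every other follower is given the same position in both configurations. Its edges then have zero error and can be ignored.

Contract $W_j$ to a node $j$ for $1\le j\le s$, deleting loops and keeping parallel edges. Call one leader adjacent to $W_1$ node $0$, and merge the other leaders into node $-1$. Let $\mu_{ij}$ be the number of edges between $i$ and $j$. For $1\le j\le s$, put
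$$
\mu_j=\sum_{i<j}\mu_{ij},\qquad \kappa_j=\frac{\mu_{j-1,j}}{\mu_j},\qquad c_j=\mu_j\kappa_j(1-\kappa_j).
$$
Definition 1 gives $0<\kappa_j<1$, so $c_j>0$.

*Step 2: balancing the contracted graph.* Put $\theta_1=\theta>0$ and $\theta_{j+1}=a_j\theta_j^2$, where
$$
\frac{c_j}{4c_{j+1}}\le a_j\le\frac{c_j}{c_{j+1}},\qquad 1\le j<s.\tag{14}
$$
All estimates below are for $\theta\to0$ and are uniform on this box.

Take the target $q_{-1}=0$, $q_0=1$, $q_j=\iota q_{j-1}/\theta_j$. For $i<j$, its bearing from $i$ to $j$ is
$$
w_{ij}=\iota^j\exp(\iota\phi_{ij}),\qquad \phi_{ij}=\arg(1-q_i/q_j).
$$
Here $\phi_{j-1,j}=\theta_j+o(\theta_j)$, and $\phi_{ij}=o(\theta_j)$ for $i\le j-2$. With weights $\mu_{ij}/\mu_j$, these angles have mean $\bar\phi_j=\kappa_j\theta_j+o(\theta_j)$ and variance $\kappa_j(1-\kappa_j)\theta_j^2+o(\theta_j^2)$. Taylor expansion about the mean gives
$$
\sum_{i<j}\mu_{ij}w_{ij}=\iota^j\exp(\iota\bar\phi_j)\Big(\mu_j-\tfrac12c_j\theta_j^2+o(\theta_j^2)\Big).\tag{15}
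$$

For $j=s,s-1,\dots,1$, define
$$
L_j=\sum_{r>j}\mu_{jr}(v_r-w_{jr}),\qquad
Z_j=L_j+\sum_{i<j}\mu_{ij}w_{ij},\qquad v_j=\frac{Z_j}{|Z_j|}.
$$
We claim that $L_j=O(\theta_j^2)$, so that $Z_j\ne0$. This holds for $L_s=0$. Suppose that it holds for all indices $r\ge j$. For these indices, (15) gives $v_r-w_{ir}=O(\theta_r)$ for all $i<r$, and
$$
v_r-w_{r-1,r}=\iota^{r-1}(1-\kappa_r)\theta_r+o(\theta_r).\tag{16}
$$
Since $\theta_r=o(\theta_j)$ for $r>j$, it follows for $j\ge2$ that
$$
L_{j-1}=\iota^{j-1}c_j\theta_j+o(\theta_j)=O(\theta_{j-1}^2).
$$
This proves the claim. Substituting the last expansion into the definition of $Z_j$, we obtain
$$
|Z_j|-\mu_j=\big(c_{j+1}a_j-\tfrac12c_j+o(1)\big)\theta_j^2,\qquad j<s .
$$
For small $\theta$, this is a continuous function of $(a_1,\dots,a_{s-1})$. It is negative on the lower $j$th face of (14) and positive on the upper one. Lemma 1 gives parameters for which $|Z_j|=\mu_j$ for every $j<s$. If $s=1$, there is nothing to solve.

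Now put $\bar p_j=R^jv_j$ for $j\ge1$, and let $R\to\infty$. The resulting attainable pair has
$$
y_j=\mu_jv_j-Z_j=(\mu_j-|Z_j|)v_j .
$$
Thus $y_j=0$ for $j<s$, and $\|y_s\|=O(\theta_s^2)=O(\theta^{2^s})$. Every edge error is $O(\theta)$. By (16), an edge between $0$ and $1$ has error of norm $(1-\kappa_1+o(1))\theta$.

*Step 3: undoing the contractions.* The merged leaders can be separated by arbitrarily small displacements, equal in both configurations. Since each $W_j$ is connected, its contraction can be undone by splitting one node at a time into two adjacent followers $a,b$.

Let $\mu\ge1$ be the number of edges between $a$ and $b$. Let $\zeta=O(\theta)$ be the sum of the errors on the other edges at $b$, oriented toward $b$. For small $\theta$, choose unit vectors $v,w$ with $v-w=-\zeta/\mu$. In each approximating pair, leave $a$ at the old position and put
$$
\bar p_b=\bar p_a+\tau v,\qquad p_b^*=p_a^*+\tau w .
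$$
Letting $\tau\downarrow0$ gives an attainable pair with the old errors on the old edges. It has $y_b=0$, while $y_a$ equals the value at the unsplit node. The new errors are again $O(\theta)$.

After finitely many splittings, we have an attainable pair on $\mathcal G$ with $\|y\|<C\theta^{2^s}$ and $\|e\|_{\max}\ge c\theta$. The constants $c,C>0$ do not depend on $\theta$. Apply Lemma 4 with $\theta=(\mathcal F/C)^{1/2^s}$. $\blacksquare$

**Corollary 1.** Fix $d$, $n_l$, and $n_f$, and let $\mathcal F\to0$.

(a) If $n_l\le1$ and $n\ge3$, then $\max_{\mathcal G}E_{\mathcal G}(\mathcal F)=\Theta\big(\mathcal F^{1/2^{\lfloor(n-1)/2\rfloor}}\big)$.

(b) If $n_l\ge2$, then $\max_{\mathcal G}E_{\mathcal G}(\mathcal F)=\Theta\big(\mathcal F^{1/2^{n_f}}\big)$.

(c) If some cascade of largest depth in $\mathcal G$ is anchored, then $E_{\mathcal G}(\mathcal F)=\Theta\big(\mathcal F^{1/2^{h(\mathcal G)}}\big)$.

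*Proof.* Part (a) follows from Theorems 2 and 4(b), and part (c) from Theorems 3 and 5. In the complete graph with $n_l\ge2$, the followers taken one at a time form an anchored cascade of depth $n_f$. Together with (11), this gives (b). $\blacksquare$

**Remark 4.** Adding edges preserves every anchored cascade. Hence the exponent is $1/2^{n_f}$ for every graph that contains the fan of Theorem 4(a) as a spanning subgraph. The same holds for a strip of triangles with two leaders at one end, although its degrees are at most four. In contrast, if every follower is adjacent to two leaders and to no other follower, then $h(\mathcal G)=1$ and the exponent is $1/2$ for any number of agents.

## V. Numerical Examples

The table evaluates Theorem 4(a) at $\mathcal F=10^{-9}$. The angle between a bearing and its desired value is $2\arcsin(\|e_k\|/2)$. The entries are rounded values of the proved bound.

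| Followers $n_f$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Lower bound on $E_{\mathcal G}(\mathcal F)$ | 0.0056 | 0.075 | 0.27 | 0.52 | 0.72 |
| Corresponding angle | 0.32° | 4.3° | 16° | 30° | 42° |

More generally, let $0<\tau<1$ be a tolerance on the bearing error. By (11), it is ultimately met for every target if
$$
\mathcal F\le\big(\tau/(2^{4d+2}m)\big)^{2^{n_f}} .
$$
On the two-leader fan, it is violated for some localizable target as soon as $\mathcal F>\tau^{2^{n_f}}$. For fixed $d$ and $\tau$, the disturbance level that is safe for all graphs and targets is therefore doubly exponentially small in the number of followers.

These examples are consistent with (1). Their targets change with $\mathcal F$ and contain edges of very different lengths.

## VI. Conclusion

For collision-free solutions of the gradient bearing-only law, the bearing error has an ultimate bound that needs neither localizability nor a disturbance threshold, and that does not depend on the target. The worst-case exponent is $1/2^{n_f}$ with two or more leaders, and $1/2^{\lfloor(n-1)/2\rfloor}$ with $n\ge3$ agents and at most one leader. A guarantee with a better exponent, such as the linear one that follows from [1], must therefore use information about the target or restrict the graph.

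We have not determined the exponent of every individual graph. Theorems 3 and 5 leave a gap when no cascade of largest depth is anchored. The optimal growth with dimension of the constant in Lemma 2 is also left open.
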